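# The Price of Separable Penalties in Tensor Product Kernel Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Wang and Zeng select features by learning one weight per feature in a tensor product Gaussian kernel, under a penalty that is a sum over the features. Their oracle property concerns some local minimizer of the criterion. We determine how strong the signal must be for the global minimizer to select correctly under the best penalty of this form. Consider squared loss, a $\beta$-Hölder regression function of at most $q$ features with $q\ge2$ fixed, and $n^{1/q}\le p\le e^{o(n)}$ features in all. In the worst case over designs and sub-Gaussian noise, the importance required of each feature has exact order
$$n^{-\frac{2\beta}{q(2\beta+1)}}+\frac{\log p}{n}.$$
The first term is the $q$-th root of the univariate nonparametric rate. The lower bound holds simultaneously for all separable penalties, all polynomially bounded weights and inverse ridge parameters, and all bandwidths in $[n^{-a},1]$ with $a<1/q$. It therefore covers cross-validation over these choices. On a possibly narrower range of bandwidths, we also find the threshold for penalties that grow like the $\alpha$-th power of the number of selected features, $1\le\alpha<q$. The usual $q$-variate rate $n^{-2\beta/(2\beta+q)}$ is first reached at $\alpha=q$.

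## 1 Introduction

An outcome may depend on a few of many recorded features, and only through their interaction. Kernel methods with learned feature weights are attractive in this situation, because $p$ weights control interactions of every order. The weights are usually penalized one at a time, as the coefficients of a linear model would be. This paper measures the statistical cost of doing so.

The difficulty of the underlying problem is well studied. A $\beta$-smooth function of $q$ known features can be estimated with squared error $n^{-2\beta/(2\beta+q)}$ (Stone, 1982). For fixed $q$, not knowing the features adds only a term of order $\log p/n$ (Yang and Tokdar, 2015). Comminges and Dalalyan (2012) gave tight conditions for consistent selection, using tests on Fourier coefficients. These results do not say what a penalized kernel criterion can achieve.

One family of such criteria rescales the inputs of a kernel (Allen, 2013). For a variant of it, Chen et al. (2017) proved selection consistency of the global solution when $p$ is polynomial in $n$ and the target is a finite kernel expansion. Ruan, Liu and Jordan (2021, 2025) analyzed stationary points and population minimizers. A second family places the weights on the terms of a product or ANOVA kernel (Yu, Wang and Zeng, 2021; Agrawal and Broderick, 2021; Darges and Weidensager, 2026). The main theorem of Yu, Wang and Zeng states that their criterion has a local minimizer with the oracle property, even in ultra-high dimension. It does not say whether the criterion prefers this minimizer to the others, or how weak the signal may be. We know of no sharp signal threshold for penalized criteria in this family.

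We obtain such a threshold for their kernel under squared loss. When $p\ge n^{1/q}$, we construct a $q$-way interaction of squared size $n^{-2\beta/(q(2\beta+1))}$, up to a constant, for which every nonzero global minimizer contains a noise feature. This holds for all separable penalties at once, and throughout the tuning range (3) below, which contains the range in their theorem. A counting penalty succeeds, for any distribution of the features on a cube, once the importance exceeds a constant times this rate plus $\log p/n$. Raising the count to the power $q$ replaces the rate by $n^{-2\beta/(2\beta+q)}$. The loss is thus caused by the form of the penalty, and the kernel need not be changed.

The lower bound rests on a copying argument. If each weight of the true model is copied to $s$ noise features, a separable penalty is multiplied by $s$, while the number of $q$-way interactions is multiplied by $s^q$. The general principle that a penalty must keep pace with model dimension is the minimal penalty phenomenon of Birgé and Massart (2007), extended to linear smoothers by Arlot and Bach (2009). Here the weights, shrinkage, bandwidth and penalty function may all depend on the data, and the task is to exclude every combination of them. Su, Bogdan and Candès (2017) proved a negative result along a whole tuning path for the linear Lasso, by a different mechanism.

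Section 2 defines the criteria. Section 3 gives two theorems on the fit that the kernel can achieve, followed by the main lower and upper bounds. Section 4 applies them to familiar penalties, and Section 5 discusses their scope. The two main theorems are proved in the Appendix.

## 2 Method

We observe $n$ independent copies of $(X,Y)$, where $X\in[-1,1]^p$ and
$$Y=f_0(X)+\varepsilon,\qquad E[e^{t\varepsilon}\mid X]\le e^{t^2/2}\quad(t\in\mathbb R).$$
The dimension $p$ and the distribution may depend on $n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the population $L_2$ inner product and norm, and add a subscript $n$ for their empirical versions. The Euclidean norm is $|\cdot|$.

For $\lambda\in[0,M]^p$, the kernel of Yu, Wang and Zeng (2021) is
$$\prod_{m=1}^p\Big\{1+\lambda_m e^{-(x_m-x_m')^2/(2\sigma^2)}\Big\}=\sum_{U\subseteq\{1,\dots,p\}}\lambda^U\kappa_U(x,x').\tag{1}$$
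Here $\lambda^U=\prod_{m\in U}\lambda_m$, and $\kappa_U$ is the Gaussian kernel in the coordinates $U$. Let $\|\cdot\|_\lambda$ and $\|\cdot\|_U$ be the norms of the reproducing kernel Hilbert spaces (RKHS) of (1) and of $\kappa_U$. We study global minimizers $\hat\lambda$ over $[0,M]^p$ of
$$J(\lambda)+\operatorname{pen}(\lambda),\qquad J(\lambda)=\min_f\big\{\|Y-f\|_n^2+\gamma\|f\|_\lambda^2\big\}.\tag{2}$$
The inner minimizer is $\hat f_\lambda$, and the selected features are $\operatorname{supp}\hat\lambda$. The tuning parameters range over
$$\gamma\ge n^{-A},\qquad M\le n^A,\qquad n^{-a}\le\sigma\le1,\tag{3}$$
where $A\ge1$ and $0<a<1/q$ are arbitrary constants, and $q\ge2$ bounds the number of important features.

Call $\lambda'$ an *$s$-fold copy* of $\lambda$ if each positive number occurs among the coordinates of $\lambda'$ at most $s$ times as often as among those of $\lambda$. A penalty with values in $[0,\infty]$ and $\operatorname{pen}(0)=0$ has *growth order* $\alpha$ if
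$$\operatorname{pen}(\lambda')\le s^\alpha\operatorname{pen}(\lambda)$$
for every $\lambda$, every integer $s\ge1$ and every $s$-fold copy $\lambda'$.

A *separable* penalty has the form $\sum_mP(\lambda_m)$ with $P\ge0$ and $P(0)=0$. It has growth order one, without any regularity of $P$. The $\alpha$-th power of a penalty of order one has order $\alpha$.

We use the following standard facts, regarding functions as defined on all of $\mathbb R^p$. By the rule for sums of kernels (Aronszajn, 1950),
$$\|f\|_\lambda^2=\min\Big\{\sum_U\|f_U\|_U^2/\lambda^U:\ f=\sum_{U\subseteq\operatorname{supp}\lambda}f_U\Big\}.$$
In particular, $J$ is nonincreasing in each coordinate. Inner products of tensor products factorize over the coordinates. If $\rho_U$ is the $N(0,\sigma^{-2}I)$ density on $\mathbb R^U$, the members of the RKHS of $\kappa_U$ have the form
$$h(x)=\int e^{i\omega\cdot x_U}\tilde h(\omega)\,d\omega,\qquad\|h\|_U^2=\int|\tilde h|^2/\rho_U.\tag{4}$$
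The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|h\|_\infty\le\int|\tilde h|\le\|h\|_U,\qquad\int_{\mathbb R^U}h^2\le(\sqrt{2\pi}\,\sigma)^{|U|}\|h\|_U^2.\tag{5}$$

Define the *gain* of $\lambda$ as $\Gamma(\lambda)=J(0)-J(\lambda)$. The fit at $\lambda=0$ is the constant $b_0=\bar Y/(1+\gamma)$. For a decomposition $f=b+\sum_{U\ne\emptyset}f_U$ with $b$ constant, put
$$Q^2=\|f\|_n^2+\gamma b^2+\gamma\sum_{U\ne\emptyset}\|f_U\|_U^2/\lambda^U.$$
Expanding the ridge objective at $b_0+f$ and using $\bar Y-b_0=\gamma b_0$ gives
$$\Gamma(\lambda)=\max\big\{2\langle Y-b_0,f-b\rangle_n-Q^2\big\}=\sup\frac{\langle Y-b_0,f-b\rangle_n^2}{Q^2}.\tag{6}$$
At the maximizer, $f=\hat f_\lambda-b_0$ and $Q^2=\Gamma(\lambda)$.

**Remark 1.** The original penalty is the truncated Lasso $\gamma_2\sum_m\lambda_mI(\lambda_m<M/2)$. It vanishes at every vertex of $[0,M]^p$, so $(M,\dots,M)$ is always a global minimizer. If $\gamma_2$ exceeds $\max_m\sup|\partial_mJ|$, every vertex is a local minimizer. When tuning is free, the existence of a local minimizer with the right support therefore requires no signal at all. This is why we study global minimizers and allow the penalty to be redesigned.

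## 3 Theoretical Properties

We first construct an example and prove two theorems about it. The first bounds the gain available from the important features. The second shows how much can be gained by copying their weights to noise features.

Fix $\beta>0$, an integer $q\ge2$ and $\alpha\in[1,q]$. Let
$$\theta=\frac{\alpha}{q}\cdot\frac{2\beta}{2\beta+\alpha},\qquad r_n=n^{-\theta},\qquad N=\lceil r_n^{-1/(2\beta)}\rceil.$$
Then $\theta<1$, both $N$ and $n^{1/q}/N$ grow like positive powers of $n$, and
$$r_n\asymp N^{-2\beta}\asymp(Nn^{-1/q})^\alpha.\tag{7}$$

**The example.** Let $S=\{1,\dots,q\}$. Fix a nonzero even $C^\infty$ function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$. For a constant $c_0\in(0,1]$, set
$$g(x)=\chi(x)\sin(10Nx),\qquad\psi(x)=\prod_{m\in S}g(x_m),\qquad f_0=\delta\psi,\qquad\delta^2=c_0r_n.$$
The noise is independent of $X$ and has any fixed law of positive variance allowed in Section 2. We consider two designs.

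- In Design I, $X$ has the uniform law $\nu$ on $[-1,1]^p$.
- In Design II, $X$ has density $1+\frac12x_{q+1}\psi(x)$ with respect to $\nu$.

In both, $X_S$ is uniform and $EY=0$. The features $X_{q+2},\dots,X_p$ are uniform, mutually independent and independent of $Y$. In Design II, $X_{q+1}$ is a correlated noise feature, similar in role to those in inconsistency examples for the Lasso (Zhao and Yu, 2006).

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $p$, $c_0$, $\lambda$ or the tuning parameters. For $\lambda$ supported in $S$, $\emptyset\ne U\subseteq S$ and $k\ge1$, define
$$\mu_k=\sigma e^{-25\sigma^2k^2/2},\qquad w_U=\min\{1,\lambda^U\sigma^{|U|}/\gamma\},\qquad w_*=\min\{1,\lambda^S\mu_N^q/\gamma\}.$$
The numbers $w_U$ and $w_*$ measure how much of the interaction $U$ and of the signal survive ridge shrinkage.

We need an approximation lemma of a familiar type; compare van der Vaart and van Zanten (2009). Given a constant $L\ge1$, let $d=\lceil15L\log n\rceil$. Let $V_\ell$ be the space of piecewise polynomials of degree less than $d$ on $\ell$ equal subintervals of $[-1,1]$. Its tensor power $V_\ell^U$ in the coordinates $U$ has dimension $(\ell d)^{|U|}$.

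**Lemma 1.** *If $|U|\le q$ and $\ell\ge1/(\sigma\sqrt{\log n})$, every $h$ in the RKHS of $\kappa_U$ is within $Cn^{-L}\|h\|_U$ of $V_\ell^U$ in the supremum norm on the cube.*

*Proof.* Put $\Omega=2\sqrt{L\log n}/\sigma$. By Cauchy–Schwarz, frequencies with $\|\omega\|_\infty>\Omega$ contribute at most $(2qe^{-\sigma^2\Omega^2/2})^{1/2}\|h\|_U=\sqrt{2q}\,n^{-L}\|h\|_U$ to (4). For the other frequencies, replace each $e^{i\omega_mx_m}$ by its Taylor polynomial of degree $d-1$ at the midpoint of each subinterval. The error in one factor is at most
$$\frac{(\Omega/\ell)^d}{d!}\le\Big(\frac{2e\sqrt L\log n}{d}\Big)^d\le e^{-d}\le n^{-L}.$$
Integrate against $\tilde h$, use (5), and take real parts. ∎

**Theorem 1.** *In either design, the following holds with probability tending to one. For all tuning parameters in (3) and all $\lambda\in[0,M]^p$ supported in $S$,*
$$\Gamma(\lambda)\le C\delta^2w_*+\frac{(\log n)^{q+3}}{n}\sum_{\emptyset\ne U\subseteq S}\sigma^{-|U|}w_U,\tag{8}$$
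$$\|\hat f_\lambda-b_0\|^2+\|\hat f_\lambda-b_0\|_n^2\le C\,\Gamma(\lambda).\tag{9}$$

*Proof.* Take $L=(q+1)A+2$, and let $\ell$ be the power of two in $[1/\sigma,2/\sigma)$. Only $O(\log n)$ values of $\ell$ occur. Write $Z(h)=\langle Y,h\rangle_n-\langle f_0,h\rangle$. We claim that, with probability tending to one, the following hold for all $\sigma$ in (3).

- (E1) $|\bar Y|\le n^{-1/2}\log n$ and $c\le\|Y\|_n\le2$.
- (E2) $\|v\|^2\le2\|v\|_n^2$ for all $v\in V_\ell^S$.
- (E3) $Z(v)^2\le n^{-1}(\log n)^2\dim(W)\|v\|^2$ for all $v\in W$, whenever $W$ is a sum of some of the spaces $V_\ell^U$, $U\subseteq S$.
- (E4) $Z(h)^2\le2^qn^{-1}(\log n)^2\|h\|_U^2$ for all $U\subseteq S$ and all $h$ in the RKHS of $\kappa_U$.

Chebyshev's inequality gives (E1). For (E2) we use Theorem 1 of Cohen, Davenport and Leviatan (2013). It states that if the squares of $D$ orthonormal functions sum to at most $K$ pointwise, their empirical Gram matrix is within $1/2$ of the identity in operator norm, except with probability at most $2De^{-cn/K}$. The piecewise Legendre basis has $D\le K=(\ell d^2)^q\le Cn^{aq}(\log n)^{2q}$, and $aq<1$.

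Since $E[Y^2\mid X]\le2$, the squared norm of the functional $Z$ has expectation at most $2\dim(W)/n$ on $W$, and at most $2/n$ on the RKHS of $\kappa_U$. Markov's inequality and a union bound give (E3). They also give (E4), without the factor $2^q$, at the bandwidths $1/\ell$. For $\sigma\in[1/\ell,2/\ell)$, the density $\rho_U$ is at most $2^q$ times its counterpart at bandwidth $1/\ell$. Thus (E4) follows from (4).

Work on these events, and let $R=n^{-1}\sum_{U\ne\emptyset}\sigma^{-|U|}w_U$. Take any decomposition in (6). Then $\|f_U\|_U^2\le Q^2\lambda^U/\gamma$ and $\lambda^U/\gamma\le n^{(q+1)A}$. Lemma 1 provides $v_U\in V_\ell^U$ within $Q/n$ of $f_U$ on the cube. Applying (E2) to $b+\sum_Uv_U$ gives
$$\|f\|\le CQ.\tag{10}$$
At the maximizer in (6), this proves (9).

Next we bound the correlation of $f$ with the signal. Put $\hat g(\omega)=\frac12\int g(x)e^{i\omega x}dx$, and let $\rho$ be the $N(0,\sigma^{-2})$ density. Since $g$ is odd, $\langle f_0,f\rangle=\langle f_0,f_S\rangle$, and (4) gives
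$$\langle f_0,f\rangle^2\le\delta^2\|f_S\|_S^2\Big(\int|\hat g|^2\rho\Big)^q.$$
On $|\omega|\le5N$, the smoothness of $\chi$ makes $\hat g$ smaller than any fixed power of $1/n$. Elsewhere $\rho\le\mu_N$, and $\int|\hat g|^2\le\pi$. Also $\lambda^S/\gamma\le n^{(q+1)A}\sigma^{-q}w_S$. Combining these facts with the bound $|\langle f_0,f\rangle|\le C\delta Q$ from (10), we get
$$\langle f_0,f\rangle^2\le CQ^2(\delta^2w_*+R).\tag{11}$$

Call a nonempty $U$ *light* if $w_U<1$, and *heavy* otherwise. For light $U$ we have $\|f_U\|_U^2\le\sigma^{-|U|}w_UQ^2$. Hence (5), (E1) and (E4) give
$$\|f_U\|\le CQ,\qquad Z(f_U)^2+b_0^2\|f_U\|_\infty^2\le CQ^2R(\log n)^2.\tag{12}$$
If all sets are light, (8) follows from (6), (11), (12) and the identity
$$\langle Y-b_0,f-b\rangle_n=\langle f_0,f\rangle+\sum_{U\ne\emptyset}\{Z(f_U)-b_0\langle1,f_U\rangle_n\}.$$

Otherwise $R\ge1/n$. The function $v=b+\sum_{U\text{ heavy}}v_U$ belongs to $W=\sum_{U\text{ heavy}}V_\ell^U$, and $\dim W\le CnR(\log n)^q$. By (10) and (12), $\|v\|\le CQ$. So (E3) gives $Z(v)^2\le CQ^2R(\log n)^{q+2}$. Each approximation error satisfies $|Z(f_U-v_U)|\le3Q/n$. With (11) and (12), this yields
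$$\langle Y,f\rangle_n^2\le CQ^2\{\delta^2w_*+R(\log n)^{q+2}\}.$$
Finally, $\Gamma(\lambda)\le\|Y\|_n^2-J(\lambda)=\max\{2\langle Y,f\rangle_n-Q^2\}$, which proves (8). ∎

The next theorem supplies the competitors against which a minimizer will be tested.

**Theorem 2.** *Let $p\ge n^{1/q}$. With probability tending to one, the following hold for all tuning parameters in (3), all $\lambda\in[0,M]^p$ supported in $S$, and all nonempty $U\subseteq\operatorname{supp}\lambda$, where $u=|U|$.*

*(i) In either design, let $s,k$ be any positive integers with $(\log n)^3\le s\le n^{1/q}/(\log n)^2$ and $(sk)^u\le n$. Some $s$-fold copy $\lambda'$ of $\lambda$ satisfies*
$$\Gamma(\lambda')\ge c\,\frac{(sk)^u}{n}\min\{1,\lambda^U\mu_k^u/\gamma\}.$$

*(ii) In Design II, some $1$-fold copy $\lambda'$ of $\lambda$ satisfies $\Gamma(\lambda')\ge c\,\delta^2w_U$.*

*Proof.* Let $\phi_0(x)=(\sin x)/x$ and $\phi_j(x)=\phi_0(x)\sin(\pi jx)$ for $j\ge1$. On $[-1,1]$ we have $\sin1\le\phi_0\le1$. Under the uniform law, $\phi_1,\dots,\phi_k$ therefore have mean zero, are bounded by one, and have a Gram matrix between $I/3$ and $I$.

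For $j\ge1$, the function $\tilde\phi_j$ in (4) has modulus $1/4$ on $\{\omega:\big||\omega|-\pi j\big|\le1\}$ and vanishes elsewhere. These sets are disjoint, and they lie in $[-5k,5k]$ for $j\le k$. Thus $\phi_1,\dots,\phi_k$ are orthogonal in the univariate RKHS, with squared norms at most $1/\mu_k$. In the same way, $\phi_0$ has squared norm at most $3/\sigma$.

For (i), take $u$ disjoint groups of $s$ features from $\{q+2,\dots,p\}$. Let $\Psi(x)\in\mathbb R^D$, with $D=(sk)^u$, list all products $\phi_{j_1}(x_{m_1})\cdots\phi_{j_u}(x_{m_u})$ that use one feature from each group and have $1\le j_1,\dots,j_u\le k$. Then $E\Psi=0$, $|\Psi|^2\le D$, and $\Sigma=E\Psi\Psi^\top$ lies between $3^{-u}I$ and $I$. Define
$$z=\frac1n\sum_{i=1}^nY_i\Psi(X_i),\qquad h=z^\top\Psi,$$
so that $\langle Y,h\rangle_n=|z|^2$.

Condition on responses satisfying (E1). The vectors $\Psi(X_i)$ remain independent and centered. Expanding the sums, and using $\operatorname{tr}\Sigma^2\le D\le n$, we obtain
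$$E|z|^2\ge3^{-u}\|Y\|_n^2\frac Dn,\qquad E|z|^4\le\|Y\|_n^4\frac{D^2+2\operatorname{tr}\Sigma^2}{n^2},$$
$$E\|h\|_n^2\le\|Y\|_n^2\Big(\frac{D^2}{n^2}+\frac{\operatorname{tr}\Sigma^2}{n}\Big)\le2\|Y\|_n^2\frac Dn.$$
By the Paley–Zygmund and Markov inequalities, with conditional probability at least $c$,
$$|z|^2\ge cD/n\quad\text{and}\quad\|h\|_n^2\le CD/n.\tag{13}$$

There is room for $c(\log n)^2$ disjoint choices of the groups, and these are conditionally independent. One of them satisfies (13), except with probability $e^{-c(\log n)^2}$. A union bound covers the at most $qn^2$ triples $(u,s,k)$. The resulting event involves neither $\lambda$ nor the tuning parameters.

Match the groups with the elements of $U$. Give weight $\lambda_m$ to every feature in the group of $m$, and weight zero to all other features. This defines an $s$-fold copy $\lambda'$. Decompose $h$ according to the features that each product uses. In (6), this decomposition has $b=0$ and
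$$Q^2\le\|h\|_n^2+\frac{\gamma|z|^2}{\lambda^U\mu_k^u}\le|z|^2\Big(C+\frac{\gamma}{\lambda^U\mu_k^u}\Big).$$
Since $D\ge(\log n)^3$, we have $|b_0|\,\|h\|_n\le C\sqrt D\,(\log n)/n=o(D/n)$. Hence $\langle Y-b_0,h\rangle_n\ge|z|^2/2$, and (6) proves (i).

For (ii), choose $m_0\in U$. Form $\lambda'$ by moving the weight $\lambda_{m_0}$ to feature $q+1$, and let
$$h(x)=\phi_1(x_{q+1})\prod_{m\in U\setminus\{m_0\}}\phi_0(x_m).$$
Since $x\phi_1(x)=\sin x\,\sin\pi x\ge0$ on $[-1,1]$ and $E_\nu\psi^2\ge c$,
$$E[Yh]=\tfrac12\delta\,E_\nu[\psi^2x_{q+1}h]\ge c\delta.$$
There are boundedly many such $h$, and $n^{-1/2}\log n=o(\delta)$. By Chebyshev's inequality and (E1), all of them satisfy $\langle Y-b_0,h\rangle_n\ge c\delta$ with probability tending to one. Also $Q^2\le1+C\gamma/(\lambda^U\sigma^{|U|})$. Now (6) proves (ii). ∎

We turn to the main results. For a regression function that depends on the features in a set $S$, define the minimal importance
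$$\Delta=\min_{m\in S}E\big\{f_0(X)-E[f_0(X)\mid X_{-m}]\big\}^2,$$
where $X_{-m}$ omits feature $m$. We use three conditions.

**(C1).** $f_0(x)=F(x_S)$ with $1\le|S|\le q$, where $F$ is supported in $[-2,2]^S$ and lies in the unit $\beta$-Hölder ball on $\mathbb R^S$. That is, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by one, and those of top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

**(C2).** $p\ge n^{1/q}$.

**(C3).** The exponent $a$ in (3) also satisfies $a\lfloor\alpha\rfloor<1-\theta$.

Condition (C2) provides enough noise features for copying. Condition (C3) is automatic for $\alpha=1$, because then $a<1/q$ and $\theta<1/q$. For every $\alpha<q$, it allows some $a>\theta/(2\beta)$, since $\theta/(2\beta)<1/q$ and $\alpha\theta/(2\beta)+\theta=\alpha/q<1$. The natural bandwidth $1/N$ is therefore always covered.

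**Theorem 3.** *Let $1\le\alpha<q$, assume (C2) and (C3), and let $c_0$ be a sufficiently small constant. In both designs, the example satisfies (C1) and $\Delta\ge c\,c_0r_n$. With probability tending to one, the following hold simultaneously for all tuning parameters in (3), all penalties of growth order $\alpha$, and all global minimizers $\hat\lambda$ of (2).*

*(a) In Design II, either $\hat\lambda=0$ or $\hat\lambda$ selects a feature outside $S$.*

*(b) In Design I, either $\hat\lambda$ selects a feature outside $S$, or both $\|\hat f_{\hat\lambda}-f_0\|^2$ and $\|\hat f_{\hat\lambda}-f_0\|_n^2$ are at least $c\,c_0r_n$.*

**Theorem 4.** *Let $1\le\alpha\le q$, and choose*
$$\sigma=\frac{\sqrt{\log n}}N,\qquad M=n^{-q-6},\qquad\gamma=\frac{M^q}{n^3},$$
$$\operatorname{pen}(\lambda)=\tau\,|\operatorname{supp}\lambda|^\alpha,\qquad\tau=C_1\Big(r_n+\frac{\log p}n\Big).$$
*There are constants $C_1,C_2$, depending only on $q,\beta,\alpha$, for which every global minimizer has the following properties with probability tending to one. The convergence is uniform over $p$ and over all distributions in Section 2 satisfying (C1).*

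*(a) If $\Delta\ge C_2\tau$, then $\operatorname{supp}\hat\lambda=S$ and $\|\hat f_{\hat\lambda}-f_0\|_n^2\le C\tau$.*

*(b) If the features are independent, then $\operatorname{supp}\hat\lambda\subseteq S$ and $\|\hat f_{\hat\lambda}-f_0\|_n^2\le C\tau$, whatever the value of $\Delta$.*

Parts (a) give matching bounds for exact selection. Parts (b) give matching bounds for the in-sample error that is compatible with having no false selections. They show that the rate $r_n$ is not an effect of correlation. The tuning in Theorem 4 lies in (3) for suitable $A$ and $a$, with (C3) satisfied when $\alpha<q$.

The remaining term $\log p/n$ is necessary for any method, by a standard argument (compare Comminges and Dalalyan, 2012). Take a uniform design, standard Gaussian noise, and the $p$ regression functions $\eta F(x_m)$, with $F$ fixed, nonzero, odd and as in (C1), and not vanishing on $[-1,1]$. Their pairwise Kullback–Leibler divergences are $O(n\eta^2)$. Fano's inequality excludes consistent selection when $\eta^2=c\log p/n\le1$ and $c$ is small.

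## 4 Application

The case $\alpha=1$ of Theorem 3 covers the Lasso, the truncated Lasso, SCAD, MCP, bridge penalties and the counting penalty. It also covers every norm that is invariant under permutations and sign changes, such as a sorted $\ell_1$ norm. Indeed, an $s$-fold copy is a sum of $s$ rearrangements of $\lambda$ with some coordinates set to zero.

Condition (C5) of Yu, Wang and Zeng (2021) takes $\sigma=n^{-\alpha_1}$ and $\gamma=n^{-\alpha_2}$ with $(q+2)\alpha_1+\alpha_2<1$, and their $M$ is fixed. All these choices lie in (3). Thus no such tuning and no penalty in the list can extend their oracle property to global minimizers, uniformly over signals of importance $c\,n^{-2\beta/(q(2\beta+1))}$. This does not contradict their theorem, which concerns a local minimizer and a fixed regression function.

When the term $\log p/n$ is negligible, the best penalty of growth order $\alpha<q$ needs a sample size of order
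$$\Delta^{-q/\alpha-q/(2\beta)},$$
within the tuning range of Theorem 3. The same expression is sufficient at $\alpha=q$. Separability therefore inflates the required sample size by a factor of at least order $\Delta^{-(q-1)}$, whatever the smoothness. Table 1 gives the rates for $\beta=2$.

**Table 1.** The rate $r_n$ for $\beta=2$.

| $q$ | Best separable penalty | Count raised to the power $q$ |
|---|---|---|
| 2 | $n^{-2/5}$ | $n^{-2/3}$ |
| 3 | $n^{-4/15}$ | $n^{-4/7}$ |
| 5 | $n^{-4/25}$ | $n^{-4/9}$ |

For instance, take $p=n$ and the example built for $\alpha=1$ in Design II. With probability tending to one, no separable penalty selects $S$ anywhere in the range (3), while the $q$-th power penalty of Theorem 4 selects exactly $S$ from the same data.

## 5 Discussion

The tensor product kernel lets a few weights activate many interactions. For the same reason, a penalty that charges once per feature charges too little for large sets of noise features, unless it is so high that weak true interactions are lost. Theorems 3 and 4 quantify this conflict without logarithmic gaps.

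The lower bound compares a candidate only with zero and with explicit copies of itself. The upper bound assumes global minimization and does not provide an efficient algorithm. It is attained by a counting penalty, and we do not claim that the Lasso attains it.

Our results concern squared loss and the kernel (1). They do not cover feature-specific penalties such as the adaptive Lasso, kernels normalized to have a constant diagonal independent of $\lambda$, or tuning outside (3). For independent features, we have shown that a minimizer without false selections fails to fit the signal. Whether its support can nevertheless equal $S$ remains open.

## Appendix: Proofs of the Main Theorems

### Proof of Theorem 3

The Hölder norm of $f_0$ is $O(\delta N^\beta)=O(\sqrt{c_0})$, so (C1) holds for small $c_0$. Both designs have density at least $1/2$ with respect to $\nu$. Since $g$ is odd, for $m\in S$,
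$$\inf_hE\{f_0-h(X_{-m})\}^2\ge\tfrac12\inf_hE_\nu\{f_0-h(X_{-m})\}^2=\tfrac12\delta^2E_\nu\psi^2.$$
Hence $\Delta\ge c\,c_0r_n$.

Work on the events of Theorems 1 and 2, which do not involve the penalty. Let $\lambda$ be a global minimizer supported in $S$. Comparison with zero gives $\operatorname{pen}(\lambda)\le\Gamma(\lambda)$. Comparison with an $s$-fold copy $\lambda'$ then gives
$$\Gamma(\lambda')\le\Gamma(\lambda)+(s^\alpha-1)\operatorname{pen}(\lambda)\le s^\alpha\,\Gamma(\lambda).\tag{14}$$
We use (14) to bound the terms on the right of (8) by fractions of $\Gamma(\lambda)$. Terms whose index set is not contained in $\operatorname{supp}\lambda$ vanish.

*The signal term.* Apply Theorem 2(i) with $U=S$, $k=N$ and $s=\lfloor n^{1/q}/N\rfloor$. By (14) and (7),
$$\Gamma(\lambda)\ge cs^{-\alpha}w_*\ge c\,r_nw_*.$$
For small $c_0$, the first term of (8) is therefore at most $\Gamma(\lambda)/2$.

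*Sets with $|U|>\alpha$.* Apply Theorem 2(i) with $k=\lceil1/\sigma\rceil$ and $s=\lceil n^{(1/q-a)/2}\rceil$. Then $sk\le n^{1/q}$ and $\mu_k\ge e^{-50}\sigma$. By (14),
$$\Gamma(\lambda)\ge c\,s^{|U|-\alpha}\,\frac{\sigma^{-|U|}w_U}{n}.$$
The factor $s^{|U|-\alpha}$ grows like a positive power of $n$. These sets thus contribute $o(1)\Gamma(\lambda)$ to (8), uniformly in $\lambda$ and the tuning.

*Sets with $|U|\le\alpha$.* Absorbing the preceding terms into the left side of (8), and using (C3), leaves
$$\Gamma(\lambda)\le C(\log n)^{q+3}\,n^{a\lfloor\alpha\rfloor-1}\max_Uw_U=o(r_n)\max_Uw_U.\tag{15}$$

In Design II, Theorem 2(ii) and (14) with $s=1$ give $\Gamma(\lambda)\ge c\,c_0r_n\max_Uw_U$. This is compatible with (15) only if all $w_U$ vanish, that is, if $\lambda=0$. This proves (a).

In Design I, (15), (9) and (E1) give $\|\hat f_\lambda\|^2+\|\hat f_\lambda\|_n^2=o(r_n)$. Moreover, $\|f_0\|^2\ge c\,c_0r_n$, and Chebyshev's inequality shows that $\|f_0\|_n^2/\|f_0\|^2\to1$ in probability. This proves (b). ∎

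### Proof of Theorem 4

The proof follows the usual model selection scheme for linear smoothers. For a set $T$ of $t$ features, let $\lambda_T$ equal $M$ on $T$ and zero elsewhere. Write $J_T=J(\lambda_T)$, let $K_T$ be the corresponding kernel matrix, and put $H_T=K_T(K_T+n\gamma I)^{-1}$. Then $J_T=\langle Y,(I-H_T)Y\rangle_n$.

Raising all positive weights to $M$ leaves the penalty unchanged and does not increase any RKHS norm. Consequently, global minimizers exist, and the support $T$ of each minimizes $J_T+\tau t^\alpha$. Its fitted function is $\hat f_{\lambda_T}$, by uniqueness of the ridge solution.

Set
$$f_T=E[Y\mid X_T],\qquad\xi_T=Y-f_T,\qquad e_T=f_0-f_T,\qquad\zeta=r_n+\frac{\log p}n.$$

*Step 1: degrees of freedom.* Use Lemma 1 with $L=q(q+6)+3$ and $\ell=\lceil N/\log n\rceil$, so that $\ell d\le CN$. Suppose $1\le t\le n$. In the optimal decomposition of a function $f$, approximate the terms with $|U|\le q$ and discard the rest. By (5) and Cauchy–Schwarz, $f$ is uniformly within $\eta\|f\|_{\lambda_T}$ of a fixed space of dimension at most $C(tN)^q$, where
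$$\eta^2\le Cn^{-2L}+\sum_{u>q}\frac{(nM)^u}{u!}\le Cn^{-2L}+e(nM)^{q+1}\le\frac\gamma n.$$
Let $\Pi$ be the orthogonal projection onto the vectors of sample values of this space. For $y\in\mathbb R^n$,
$$\begin{aligned}\langle y,H_Ty\rangle_n&=\max_f\big\{2\langle y,f\rangle_n-\|f\|_n^2-\gamma\|f\|_{\lambda_T}^2\big\}\\&\le\|\Pi y\|_n^2+\max_{v\ge0}\big\{2\eta\|y\|_nv-\gamma v^2\big\}\le\|\Pi y\|_n^2+\|y\|_n^2/n.\end{aligned}$$
Hence $\operatorname{tr}H_T\le C(tN)^q$. We always have $\operatorname{tr}H_T\le n$, and $\operatorname{tr}H_\emptyset\le1$. Since $\min(1,x)\le x^{\alpha/q}$, (7) gives, for every $T$,
$$n^{-1}\operatorname{tr}H_T\le C(t+1)^\alpha r_n.\tag{16}$$

*Step 2: bias.* Let
$$B_T=\langle f_T,(I-H_T)f_T\rangle_n=\min_f\big\{\|f_T-f\|_n^2+\gamma\|f\|_{\lambda_T}^2\big\}.$$
Take a real Schwartz function $\varphi$ on $\mathbb R^S$ whose Fourier transform is supported in the unit ball and equals one near zero. Put $F_N=F*N^{|S|}\varphi(N\cdot)$. All moments of $\varphi$ of positive order vanish, so Taylor's formula gives $\|F-F_N\|_\infty\le CN^{-\beta}$. By (4),
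$$\|F_N\|_S^2\le C\sigma^{-q}e^{\sigma^2N^2/2}\le Cn^{3/2}.$$
Since $\gamma M^{-|S|}\le n^{-3}$, we obtain $B_S\le Cr_n$.

If the features are independent and $\emptyset\ne T\subseteq S$, then $f_T$ is obtained by integrating out coordinates of $F$. It again satisfies (C1), so $B_T\le Cr_n$. Also $B_\emptyset\le\gamma$.

*Step 3: concentration.* Condition on the sample values of $X_T$. By Hoeffding's lemma and the noise assumption, the vector $\xi_T$ satisfies $Ee^{v^\top\xi_T}\le e^{|v|^2}$ for all $v\in\mathbb R^n$. For such a vector and a fixed positive semidefinite matrix $H$, Theorem 2.1 of Hsu, Kakade and Zhang (2012) gives
$$\Pr\Big\{\xi_T^\top H\xi_T>2\big(\operatorname{tr}H+2\sqrt{x\operatorname{tr}H^2}+2\|H\|_{\rm op}\,x\big)\Big\}\le e^{-x}.$$

Take $x=x_T=2(t+1)\log(np)$, so that $\sum_Te^{-x_T}\le2n^{-2}$. With probability $1-O(n^{-2})$, the following hold for all $T$:
$$\begin{aligned}\langle\xi_T,H_T\xi_T\rangle_n&\le(4\operatorname{tr}H_T+6x_T)/n,\\2|\langle\xi_T,(I-H_T)f_T\rangle_n|&\le B_T+4x_T/n,\\2|\langle\varepsilon,e_T\rangle_n|&\le\tfrac12\|e_T\|_n^2+4x_T/n,\\\|e_T\|^2&\le2\|e_T\|_n^2+Cx_T/n.\end{aligned}\tag{17}$$
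The second line is a sub-Gaussian tail bound, using $(I-H_T)^2\preceq I-H_T$. The third is the same bound conditional on all features. The fourth is Bernstein's inequality, using $|e_T|\le2$.

Expand $J_T$ with $Y=f_T+\xi_T$. By (16), (17) and $\log n/n\le r_n$,
$$-C(t+1)^\alpha\zeta\le J_T-\|\xi_T\|_n^2\le2B_T+C(t+1)\zeta.\tag{18}$$

*Step 4: selection.* Let $T$ be the support of a global minimizer. We have $\xi_S=\varepsilon$ and $\xi_T=\varepsilon+e_T$. Comparing $T$ with $S$, and using (17) and (18), gives
$$\tfrac12\|e_T\|_n^2+\tau(t^\alpha-|S|^\alpha)\le C(t+1)^\alpha\zeta.$$
If $t>|S|$, then $t^\alpha-|S|^\alpha\ge t^\alpha/(q+1)$, which is impossible for large $C_1$. Hence $t\le|S|$, and
$$\|e_T\|_n^2+\|e_T\|^2\le C\tau.\tag{19}$$
If $T\ne S$, then $T$ omits an element of $S$, so $\|e_T\|^2\ge\Delta$. For large $C_2$, this proves $T=S$ in case (a).

In case (b), put $T'=T\cap S$. Independence gives $\xi_T=\xi_{T'}$, so (18) and Step 2 yield $J_T-J_{T'}\ge-C\zeta$. If $T\ne T'$, the penalty of $T$ exceeds that of $T'$ by at least $\tau$. For large $C_1$, this contradicts optimality. Thus $T\subseteq S$.

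In both cases $B_T\le Cr_n$. At the sample points, $\hat f_{\lambda_T}-f_T=H_T\xi_T-(I-H_T)f_T$, and therefore
$$\|\hat f_{\lambda_T}-f_T\|_n^2\le2\langle\xi_T,H_T\xi_T\rangle_n+2B_T\le C\zeta.$$
Together with (19), this proves the error bounds. ∎
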